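# Deciding One-Goal Strategy Logic by LTL Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** *One-Goal Strategy Logic* (SL[1G], for short) extends ATL\* with arbitrary alternation of strategy quantifiers and with strategies shared among agents. Mogavero, Murano, Perelli, and Vardi showed that its satisfiability problem is 2ExpTime-complete and that it has the bounded tree-model property. We give a short proof of both results, for the whole logic and with the set of agents as part of the input. The upper bound follows from a polynomial-time translation of every sentence into one LTL specification, which is realizable exactly when the sentence is satisfiable. The main idea is to let each action carry a tag, saying who chose it, and a rank, saying when. Compatible quantifier prefixes can then be served together by an induction on ranks. The decision procedure needs no bound on the size of models and no construction of tree automata.

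## 1 Introduction

Logics for strategic reasoning describe what the agents of an open system can enforce. *Alternating-Time Temporal Logic* (ATL\*, for short) [AHK02] does so through modalities that set a coalition against its complement, and its satisfiability problem is 2ExpTime-complete [Sch08]. *Strategy Logic* (SL, for short) [CHP10, MMV10] quantifies over strategies explicitly. In its multi-agent form, satisfiability is as hard as true second-order arithmetic [Psh26].

Between the two lies *One-Goal Strategy Logic* (SL[1G], for short), in which each block of quantifiers governs a single temporal goal. Mogavero, Murano, Perelli, and Vardi [MMPV12] proved that its satisfiability problem is 2ExpTime-complete. Their proof has four stages:

1. Quantification over strategies is reduced to quantification over actions.
2. A combinatorial theory of overlapping signatures determines which quantifier prefixes must share an outcome.
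3. This theory is used to prune a model, enriched with an auxiliary agent, to a tree of bounded branching.
4. Tree automata are built to read such trees, labeled with Skolem functions.

The journal version [MMPV17] shortens the proof of the bounded tree-model property by appealing to a separate result on first-order logic [MP15].

We prove the same theorem by reducing satisfiability to LTL realizability. The system outputs the labels of a model, and the environment chooses its branches. Apart from a Boolean condition on the root, the specification consists of conjuncts

$$\mathsf G\big((g\wedge o_0\wedge \mathsf X\mathsf G\,o_1)\to\psi\big),$$

two for each quantified subsentence. Such a conjunct says that, if a node claims that $\psi$ can be enforced, then $\psi$ holds on every branch that obeys the claim from that node on.

The point is to define obedience. We take an action to be a pair of a *tag* and a *rank*. A decision obeys a quantifier prefix if every existentially chosen action bears the tag of that prefix and outranks the actions chosen before it. The existential player can always force this. Conversely, all prefixes obeyed by one decision can be served simultaneously in any model, by choosing real actions in order of rank. This one induction replaces the second stage above. Moreover, obedience is a Boolean condition of polynomial size, so the last two stages are not needed for the complexity bound. We prove the first stage directly, from positional determinacy.

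The bounded tree-model property follows from the same argument once ranks are drawn from a suitable finite set. Our bound on the number of actions is doubly exponential. It differs from the bound of [MMPV12], and we do not claim that it is smaller.

*Related works.* Several ideas are taken from [MMPV12]: marking existential actions with their owner, treating cyclic dependences as the obstacle to a common outcome, and separating the first move of a witness from the later ones. Enlarging a tree to keep witnesses apart goes back to Schewe's procedure for ATL\* [Sch08]. The compatibility of prefixes has been studied through first-order binding fragments and unification [MP15, BM17], which also underlie procedures for other fragments of SL [ABM19, BMP23]. Our ranks play the part of the occurs check in unification.

Lemma 1 is a form of the elementariness theorem of [MMPV14]. Its proof uses the familiar turn-based game with a parity condition, as in model checking [CLM15]. The shape of our specification is close to that of Bloem, Schewe, and Khalimov [BSK17], who reduce CTL\* synthesis to LTL synthesis with a formula of exponential size. The existence of the finite digraphs of Lemma 3 was proved by Anbalagan et al. [AHL+15] using additive number theory. We give a direct construction, in the spirit of the truncated terms used for finite models of guarded logics [BGO14]. What is new here, to our knowledge, is the use of ranked actions and the resulting polynomial reduction.

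All proofs are in the appendices. They use only the four classical facts recalled in Section 2, none of which concerns strategy logics.

## 2 Preliminaries

A *concurrent game structure* (CGS, for short) is a tuple $\mathcal G=\langle \mathrm{AP},\mathrm{Ag},\mathrm{Ac},\mathrm{St},\lambda,\tau,s_{\mathrm{in}}\rangle$. The sets of propositions $\mathrm{AP}$ and agents $\mathrm{Ag}$ are finite, the sets of actions $\mathrm{Ac}$ and states $\mathrm{St}$ are countable, and all four are non-empty. The *decisions* are the elements of $\mathrm{Dc}=\mathrm{Ac}^{\mathrm{Ag}}$. The remaining components are a labeling $\lambda:\mathrm{St}\to2^{\mathrm{AP}}$, a transition function $\tau:\mathrm{St}\times\mathrm{Dc}\to\mathrm{St}$, and an initial state. Throughout, $n=|\mathrm{Ag}|$.

A *path* is an infinite sequence of states, each obtained from the previous one by some decision. A *track* is a non-empty finite prefix of a path. A *strategy from $s$* maps the tracks starting in $s$ to actions. Given such a strategy $f_a$ for each agent $a$, the *play* is the path $s_0s_1\cdots$ with $s_0=s$ and $s_{k+1}=\tau(s_k,d_k)$, where $d_k(a)=f_a(s_0\cdots s_k)$. A CGS is a *decision tree* if $\mathrm{St}=\mathrm{Dc}^*$, $s_{\mathrm{in}}=\varepsilon$, and $\tau(t,d)=t\cdot d$.

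Let $\mathrm{In}$ and $\mathrm{Out}$ be disjoint finite sets of propositions. An LTL formula over them is *realizable* if there is a function $H:(2^{\mathrm{In}})^*\to2^{\mathrm{Out}}$ such that, for every input sequence $z_0z_1\cdots$, the formula holds on the word whose $k$-th letter is $z_k\cup H(z_0\cdots z_{k-1})$.

We use the following facts.

- **(F1)** The infinite words satisfying an LTL formula are recognized by a deterministic parity automaton [VW94, Pit07].
- **(F2)** Consider a parity game with finitely many priorities, on a possibly infinite graph without dead ends. From each position, one of the two players has a positional winning strategy [EJ91, Zie98].
- **(F3)** LTL realizability is decidable in 2ExpTime [PR89].
- **(F4)** CTL\* satisfiability is 2ExpTime-hard [VS85], and every satisfiable CTL\* formula has a finite model [ES84].

Fact (F3) is often stated with outputs that also see the current input. Our version reduces to that one by replacing each input proposition $q$ with $\mathsf Xq$.

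## 3 One-Goal Strategy Logic

**Syntax.** A *binding prefix* $\flat$ contains exactly one binding $(a,x)$ for each agent $a$, where $x$ is a variable. A *quantification prefix* for $\flat$ is a word $\wp=Q_1x_1\cdots Q_mx_m$ that quantifies each variable of $\flat$ once, either existentially, $\langle\!\langle x\rangle\!\rangle$, or universally, $[\![x]\!]$. We call the index $j$ existential or universal according to $Q_j$. The *dual* $\overline\wp$ exchanges the two kinds of quantifier.

We regard $\flat$ as a surjection $\mathrm{Ag}\to\{1,\dots,m\}$, so that $1\le m\le n$. For a tuple $v=(v_1,\dots,v_m)$, we write $v\circ\flat$ for the map $a\mapsto v_{\flat(a)}$. By surjectivity, this map determines $v$ and takes every entry of $v$ as a value.

**Definition 1 (SL[1G] Syntax).** Formulas are generated by the following grammar, where $p\in\mathrm{AP}$ and $\wp$ is a quantification prefix for $\flat$:

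$$\psi::=p\mid\neg\psi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\psi\,\mathsf R\,\psi\mid\wp\flat\psi .$$

A formula $\wp\flat\psi$ is a *principal sentence*. A *sentence* is a Boolean combination of propositions and principal sentences.

**Semantics.** Formulas are evaluated on paths as in LTL, with propositions and principal sentences read at the first state. It remains to say when a principal sentence holds at a state.

**Definition 2 (SL[1G] Semantics).** We have $\mathcal G,s\models\wp\flat\psi$ iff

$$Q_1f_1\cdots Q_mf_m:\ \text{the play of }(f_1,\dots,f_m)\circ\flat\text{ from }s\text{ satisfies }\psi,$$

where the $f_j$ range over strategies from $s$. A sentence is *satisfiable* if it holds at the initial state of some CGS.

This is the semantics of [MMPV12] written without assignments. Indeed, translating an assignment along its play generates the corresponding suffix of that play, and the truth of a sentence does not depend on the assignment. Note that $\overline\wp\flat\neg\psi$ is equivalent to $\neg\wp\flat\psi$.

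## 4 Strategy Quantifications

In Definition 2, an existential strategy may depend on the whole of each strategy quantified before it. With a single goal, it is enough to look at their actions on the current track.

**Definition 3 (Rules and Policies).** A *rule* over a non-empty set $A$ is a function $\sigma$ from tuples over $A$ of length less than $n$ to $A$. A map $d\in A^{\mathrm{Ag}}$ *follows* $\sigma$ w.r.t. $\wp\flat$ if $d=v\circ\flat$ for a tuple $v\in A^m$ such that

$$v_j=\sigma(v_1,\dots,v_{j-1})\quad\text{for all existential }j .$$

A *policy* $\Sigma$ from a state $s$ assigns a rule over $\mathrm{Ac}$ to each track starting in $s$. A path $s_0s_1\cdots$ from $s$ *follows* $\Sigma$ if, for every $k$, we have $s_{k+1}=\tau(s_k,d)$ for some decision $d$ that follows $\Sigma(s_0\cdots s_k)$. The policy *enforces* $\psi$ w.r.t. $\wp\flat$ if all paths following it satisfy $\psi$.

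**Lemma 1 (Policies).** *Let $\psi$ be an LTL formula. Then $\mathcal G,s\models\wp\flat\psi$ iff some policy from $s$ enforces $\psi$ w.r.t. $\wp\flat$.*

## 5 Ranked Actions

We now describe actions that depend only on the prefixes at hand. Fix a finite non-empty set $I$ of *roles*, each role $i$ coming with prefixes $\wp_i\flat_i$. Different roles may have the same prefixes.

**Definition 4 (Obedience).** Let $\prec$ be a binary relation on a set $R$. A *ranked action* is a pair in $I\times R$, whose components are its *tag* and its *rank*. A map $\delta:\mathrm{Ag}\to I\times R$ *obeys* the role $i$ if $\delta=v\circ\flat_i$ for a tuple $v$ such that, for every existential index $j$ of $\wp_i$,

$$\mathrm{tag}(v_j)=i\qquad\text{and}\qquad\mathrm{rank}(v_{j'})\prec\mathrm{rank}(v_j)\ \text{ for all }j'<j .$$

When $(R,\prec)$ is $(\{1,\dots,n\},<)$, we call $\delta$ a *pattern*.

As an example, let two roles $i,i'$ have the binding prefix $(\alpha,x)(\beta,y)$, and let $\wp_i=[\![x]\!]\langle\!\langle y\rangle\!\rangle$. If $\wp_{i'}=[\![y]\!]\langle\!\langle x\rangle\!\rangle$, the two roles order the ranks in opposite ways, so no pattern obeys both. If instead $\wp_{i'}=\langle\!\langle x\rangle\!\rangle[\![y]\!]$, the pattern $\alpha\mapsto(i',1)$, $\beta\mapsto(i,2)$ obeys both.

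Patterns will be the inputs of the specification. In a model we need more ranks, since the existential player must always be able to outrank the earlier choices.

**Definition 5 (Scales).** A *scale* is a countable set $R$ with a relation $\prec$, not necessarily transitive, such that:

1. for every $U\subseteq R$ with $|U|\le n$, there is $r\in R$ with $u\prec r$ for all $u\in U$;
2. there is no cycle $r_0\prec r_1\prec\dots\prec r_l=r_0$ with $1\le l\le n$.

The basic example is $(\mathbb N,<)$, and it suffices for the complexity result.

**Lemma 2 (Ranked Actions).** *Let $R$ be a scale.*

1. *For each role $i$, there is a rule $\omega_i$ over $I\times R$ such that every decision following $\omega_i$ w.r.t. $\wp_i\flat_i$ obeys $i$.*
2. *For each $\delta:\mathrm{Ag}\to I\times R$, there is a pattern that obeys all roles obeyed by $\delta$.*
3. *Let $\gamma$ be a pattern and $(\sigma_i)_{i\in I}$ a family of rules over a non-empty set $A$. Then there is a single $d\in A^{\mathrm{Ag}}$ that follows $\sigma_i$ w.r.t. $\wp_i\flat_i$ for all roles $i$ obeyed by $\gamma$.*

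The next lemma is used only for the bounded tree-model property.

**Lemma 3 (Finite Scales).** *There is a scale with at most $2^{(n+1)^{n+1}}$ elements.*

## 6 Model Properties

Fix a sentence $\varphi$ with $N\ge1$ principal subsentences. (A sentence with none is just a propositional formula.)

**Claims.** We first remove nesting in the usual way. Let $\mathrm{Out}$ consist of $\mathrm{AP}$ and a fresh proposition $p_\chi$ for each principal subsentence $\chi$ of $\varphi$. For a subformula $\psi$ of $\varphi$, let $\widehat\psi$ be the LTL formula obtained by replacing each maximal principal subsentence $\chi$ of $\psi$ with $p_\chi$. In particular, $\widehat\varphi$ is a Boolean formula.

Each principal subsentence $\chi=\wp\flat\psi$ gives two *claims*,

$$(p_\chi,\ \wp,\ \flat,\ \widehat\psi)\qquad\text{and}\qquad(\neg p_\chi,\ \overline\wp,\ \flat,\ \neg\widehat\psi).$$

Let $C$ be the set of all claims, written $c=(g_c,\wp_c,\flat_c,\psi_c)$. A CGS over $\mathrm{Out}$ is *faithful* if, for every claim $c$, every state satisfying $g_c$ satisfies $\wp_c\flat_c\psi_c$.

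**Lemma 4 (Claims).** *A CGS satisfies $\varphi$ iff its labeling can be extended to $\mathrm{Out}$ so that the result is faithful and its initial state satisfies $\widehat\varphi$.*

**The specification.** Take $I=C\times\{0,1\}$ as the set of roles, where both $(c,0)$ and $(c,1)$ have the prefixes $\wp_c\flat_c$. The role $(c,0)$ makes the first move of a witness for $c$, and $(c,1)$ makes all later ones. This keeps a new witness from interfering with an older witness of the same claim.

Let $\mathrm{In}$ contain a proposition $q_{a,e}$ for each agent $a$ and each $e\in I\times\{1,\dots,n\}$, and order the latter set linearly. A letter $z\subseteq\mathrm{In}$ *denotes* the pattern that maps $a$ to the least $e$ with $q_{a,e}\in z$, or to the least element of the order if there is no such $e$. Every pattern is denoted by some letter. Let $o_i$ be a Boolean formula over $\mathrm{In}$ that holds on a letter iff its pattern obeys $i$.

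**Definition 6 (Specification).** The LTL formula $\Psi_\varphi$ over $\mathrm{In}$ and $\mathrm{Out}$ is

$$\widehat\varphi\ \wedge\ \bigwedge_{c\in C}\mathsf G\Big(\big(g_c\wedge o_{(c,0)}\wedge\mathsf X\mathsf G\,o_{(c,1)}\big)\to\psi_c\Big).$$

**Theorem 1 (SL[1G] Characterization).** *For every scale $R$, the following are equivalent:*

1. *$\varphi$ is satisfiable;*
2. *$\Psi_\varphi$ is realizable;*
3. *$\varphi$ holds in a decision tree whose set of actions is $I\times R$.*

Intuitively, the system realizes $\Psi_\varphi$ by walking through a model, using Item 3 of Lemma 2 to turn each input into a real decision. Conversely, a realizing function already is the labeling of a decision tree, and the rules $\omega_i$ witness all its claims.

**Bounded tree-model property.** Choosing the scale of Lemma 3 gives the following.

**Theorem 2 (SL[1G] Bounded Tree-Model Property).** *A satisfiable sentence with $n$ agents and $N\ge1$ principal subsentences holds in a decision tree with at most $4N\cdot2^{(n+1)^{n+1}}$ actions. Moreover, for each principal subsentence there are two rules that witness it at every node where it holds, one used at the first step and the other at all later steps.*

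The second assertion is the disjoint satisfiability of [MMPV12], with constant head and body functions.

## 7 Satisfiability Procedure

The procedure writes down $\Psi_\varphi$ and tests its realizability. The scale does not occur in $\Psi_\varphi$, so the size of models has no bearing on the running time.

**Theorem 3 (SL[1G] Satisfiability).** *Satisfiability for SL[1G], with the set of agents as part of the input, reduces in polynomial time to LTL realizability. It is 2ExpTime-complete, and hardness holds already for one agent.*

## A Proofs of Section 4

**Proof of Lemma 1 (Policies).**

*[If].* Let $\Sigma$ enforce $\psi$. Go through $\wp$ from left to right. At an existential index $j$, with $f_1,\dots,f_{j-1}$ already chosen, take the strategy

$$f_j(\rho)=\Sigma(\rho)\big(f_1(\rho),\dots,f_{j-1}(\rho)\big).$$

Whatever the universal strategies are, the resulting play follows $\Sigma$, and so it satisfies $\psi$.

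*[Only if].* By (F1), take a deterministic parity automaton for $\psi$. Consider the following game between the players Even and Odd.

- A position is a pair $(\rho,u)$, where $\rho$ is a track from $s$ and $u$ is a tuple of fewer than $m$ actions. It belongs to Even iff the index $|u|+1$ is existential.
- The owner appends an action to $u$, obtaining $u'$. If $|u'|<m$, the next position is $(\rho,u')$. Otherwise it is $(\rho\cdot s',\varepsilon)$, where $s'$ is the successor of the last state of $\rho$ under the decision $u'\circ\flat$.
- The priority of $(\rho,u)$ is that of the state reached by the automaton after reading the labels of $\rho$.

A run of the game from $(s,\varepsilon)$ builds a path and spends $m$ moves on each of its prefixes. Thus Even wins the run iff the path satisfies $\psi$.

By (F2), one player has a positional winning strategy from $(s,\varepsilon)$. Let $\Sigma(\rho)(u)$ be an action making the move that this strategy prescribes at $(\rho,u)$, and let it be arbitrary for all other tuples $u$. Then $\Sigma$ is a policy from $s$.

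If the winner is Even, every path following $\Sigma$ w.r.t. $\wp\flat$ is built by a run consistent with the winning strategy. Hence $\Sigma$ enforces $\psi$, as required. If the winner is Odd, the same argument shows that $\Sigma$ enforces $\neg\psi$ w.r.t. $\overline\wp\flat$. The *If* part then gives $\mathcal G,s\models\overline\wp\flat\neg\psi$, which contradicts $\mathcal G,s\models\wp\flat\psi$. ∎

## B Proofs of Section 5

**Proof of Lemma 2 (Ranked Actions).**

*[Item 1].* Put $\omega_i(u)=(i,r)$, where $r$ is given by Item 1 of Definition 5 for the set of ranks occurring in $u$.

*[Item 2].* At most $n$ ranks occur in $\delta$. By Item 2 of Definition 5, the relation $\prec$ is acyclic on them. Number them within $\{1,\dots,n\}$ so that $\prec$ implies $<$, and replace each rank in $\delta$ with its number. This preserves all conditions of Definition 4.

*[Item 3].* For each role $i$ obeyed by $\gamma$, write $\gamma=v^i\circ\flat_i$. We define $h:I\times\{1,\dots,n\}\to A$ by induction on the rank. Let $e$ have tag $i$. If $\gamma$ obeys $i$ and $e=v^i_j$ for an existential index $j$ of $\wp_i$, set

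$$h(e)=\sigma_i\big(h(v^i_1),\dots,h(v^i_{j-1})\big).$$

Here $j$ is unique, because distinct existential entries of $v^i$ have distinct ranks. The values on the right are already defined, because $v^i_1,\dots,v^i_{j-1}$ have smaller rank than $e$. In all other cases, choose $h(e)$ arbitrarily.

Let $d=h\circ\gamma$. If $\gamma$ obeys $i$, then $d=(h\circ v^i)\circ\flat_i$. Every existential entry of $v^i$ has tag $i$, so it satisfies the displayed equation. Hence $d$ follows $\sigma_i$. ∎

**Proof of Lemma 3 (Finite Scales).** Let $M=(n+1)^n$, so that $M\ge1+n+\dots+n^n$. Let $R$ consist of the tuples $S=(S_0,\dots,S_n)$ of subsets of $\{1,\dots,M\}$ such that $|S_l|\le n^l$ for all $l$, and $S_0$ is a singleton disjoint from $S_1,\dots,S_n$. Then $|R|\le2^{M(n+1)}=2^{(n+1)^{n+1}}$. Put

$$S\prec S'\quad\text{iff}\quad S_l\subseteq S'_{l+1}\ \text{ for all }0\le l<n .$$

Given $U\subseteq R$ with $|U|\le n$, let $S'_{l+1}=\bigcup_{S\in U}S_l$ for $0\le l<n$. This set has at most $n^{l+1}$ elements. Together these sets cover at most $n+\dots+n^n<M$ points, so we can choose a singleton $S'_0$ outside them. Then $S'\in R$, and $S\prec S'$ for all $S\in U$.

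Finally, a cycle of length $l$ through $S$, with $1\le l\le n$, would give $S_0\subseteq S_l$. This is excluded by the definition of $R$. ∎

## C Proofs of Section 6

**Proof of Lemma 4 (Claims).** The two claims of $\chi=\wp\flat\psi$ together say that $p_\chi$ and $\wp\flat\widehat\psi$ hold at the same states. If every principal sentence properly inside $\chi$ holds at the same states as its proposition, then $\wp\flat\widehat\psi$ and $\chi$ hold at the same states. By induction on nesting, an extension is therefore faithful iff each $p_\chi$ labels exactly the states satisfying $\chi$. In this extension, $\widehat\varphi$ and $\varphi$ hold at the same states. ∎

**Proof of Theorem 1 (SL[1G] Characterization).** The implication from Item 3 to Item 1 is trivial.

*[1 implies 2].* By Lemma 4, there is a faithful CGS $\mathcal G$ whose initial state satisfies $\widehat\varphi$. For each claim $c$ and state $s$, choose a policy from $s$. By Lemma 1, we may require it to enforce $\psi_c$ w.r.t. $\wp_c\flat_c$ whenever $s$ satisfies $g_c$. Since a track determines its first state, we write $\Sigma_c$ for all these policies together.

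Let $z_0z_1\cdots$ be an input sequence, denoting the patterns $\gamma_0\gamma_1\cdots$. We build a path $s_0s_1\cdots$ of $\mathcal G$, starting from $s_0=s_{\mathrm{in}}$. Suppose that $s_0,\dots,s_k$ are defined. For each claim $c$, let $\ell(c,k)$ be the greatest $\ell<k$ such that $\gamma_\ell$ obeys $(c,0)$, or $0$ if there is none. Put

$$\sigma_{(c,0)}=\Sigma_c(s_k),\qquad\sigma_{(c,1)}=\Sigma_c(s_{\ell(c,k)}\cdots s_k).$$

By Item 3 of Lemma 2, there is a decision $d_k$ that follows $\sigma_i$ for all roles $i$ obeyed by $\gamma_k$. Choose it as a fixed function of $\gamma_k$ and these rules, and set $s_{k+1}=\tau(s_k,d_k)$. The state $s_k$ depends only on $z_0\cdots z_{k-1}$, so we may define

$$H(z_0\cdots z_{k-1})=\lambda(s_k).$$

We check that $H$ realizes $\Psi_\varphi$. The conjunct $\widehat\varphi$ holds by the choice of $\mathcal G$. Suppose that the premise of the conjunct for $c$ holds at time $\ell$. That is, $s_\ell$ satisfies $g_c$, the pattern $\gamma_\ell$ obeys $(c,0)$, and $\gamma_k$ obeys $(c,1)$ for all $k>\ell$. We show that

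$$d_k\text{ follows }\Sigma_c(s_\ell\cdots s_k)\quad\text{for all }k\ge\ell .$$

For $k=\ell$, this holds by construction. For $k>\ell$, the decision $d_k$ follows $\Sigma_c(s_{\ell(c,k)}\cdots s_k)$, and there are two cases.

- If $\wp_c$ has an existential index, no pattern obeys both $(c,0)$ and $(c,1)$, since the action at that index has only one tag. Hence $\ell(c,k)=\ell$.
- If $\wp_c$ has no existential index, a decision that follows one rule w.r.t. $\wp_c\flat_c$ follows every rule.

Thus the path $s_\ell s_{\ell+1}\cdots$ follows the policy chosen for $c$ at $s_\ell$, and so it satisfies $\psi_c$.

*[2 implies 3].* Let $H$ realize $\Psi_\varphi$. By Item 2 of Lemma 2, for each decision $\delta$ over $I\times R$ we can fix a letter $z(\delta)$ that satisfies $o_i$ for all roles $i$ obeyed by $\delta$. Let $\mathcal T$ be the decision tree with actions $I\times R$ and labeling

$$\lambda(\delta_0\cdots\delta_{k-1})=H\big(z(\delta_0)\cdots z(\delta_{k-1})\big).$$

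Its root satisfies $\widehat\varphi$. By Lemma 4, it remains to show that $\mathcal T$ is faithful.

Let the node $t=\delta_0\cdots\delta_{\ell-1}$ satisfy $g_c$. Consider the policy from $t$ that uses $\omega_{(c,0)}$ on the one-state track and $\omega_{(c,1)}$ on all longer tracks. A path following it extends $t$ by decisions $\delta_\ell,\delta_{\ell+1},\dots$. By Item 1 of Lemma 2, the decision $\delta_\ell$ obeys $(c,0)$ and all later ones obey $(c,1)$.

On the input $z(\delta_0)z(\delta_1)\cdots$, the premise of the conjunct for $c$ therefore holds at time $\ell$. Since $H$ realizes $\Psi_\varphi$, so does $\psi_c$. This formula mentions only outputs, and the outputs from time $\ell$ on are the labels of our path. Hence the policy enforces $\psi_c$, and Lemma 1 gives $\mathcal T,t\models\wp_c\flat_c\psi_c$. ∎

**Proof of Theorem 2 (SL[1G] Bounded Tree-Model Property).** Apply Theorem 1 to the scale of Lemma 3, and note that $|I|=4N$. In the faithful tree $\mathcal T$ just built, a principal subsentence $\chi$ holds exactly where $p_\chi$ does. At each such node it is witnessed by $\omega_{(c,0)}$ and $\omega_{(c,1)}$, where $c$ is the claim with $g_c=p_\chi$. ∎

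## D Proofs of Section 7

**Proof of Theorem 3 (SL[1G] Satisfiability).**

*[Upper bound].* We may assume that $\varphi$ has a principal subsentence, by conjoining $\chi\vee\neg\chi$ for some principal sentence $\chi$ if necessary. By Theorem 1 with the scale $(\mathbb N,<)$, the sentence $\varphi$ is satisfiable iff $\Psi_\varphi$ is realizable. By (F3), it suffices to construct $\Psi_\varphi$ in polynomial time. There are $2N$ claims, each of size $O(|\varphi|)$, so only the formulas $o_i$ need attention.

A pattern $\gamma$ obeys $i$ iff the following conditions hold for all agents $a$ and $a'$:

- if $\flat_i(a)=\flat_i(a')$, then $\gamma(a)=\gamma(a')$;
- if $\flat_i(a')$ is existential, then $\gamma(a')$ has tag $i$;
- if $\flat_i(a')$ is existential and $\flat_i(a)<\flat_i(a')$, then $\gamma(a)$ has smaller rank than $\gamma(a')$.

Each condition is a disjunction of at most $(4Nn)^2$ statements "$\gamma(a)=e$ and $\gamma(a')=e'$". Each of these is expressed by a Boolean formula over $\mathrm{In}$ with $O(Nn)$ literals. Hence $o_i$ can be written in polynomial time.

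*[Lower bound].* Take a single agent $\alpha$. In a CTL\* state formula, replace $\mathsf E$ with $\langle\!\langle x\rangle\!\rangle(\alpha,x)$ and $\mathsf A$ with $[\![x]\!](\alpha,x)$. The result is an SL[1G] sentence.

A one-agent CGS induces a Kripke structure with edges $s\to\tau(s,d)$. Its paths from a state are exactly the plays from that state, since the prefixes of a path are distinct tracks and a strategy can choose its action on each of them freely. So the formula and its translation hold at the same states.

Conversely, every finite Kripke structure with a total edge relation is induced in this way. Take the states as actions, and let the action $s'$ lead from $s$ to $s'$ if $s\to s'$, and to a fixed successor of $s$ otherwise. By (F4), the translation therefore preserves satisfiability in both directions, and 2ExpTime-hardness follows. ∎
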